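\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\aRS}{\alpha_{\mathrm{RS}}}

\begin{document}

\title{Thermal Excess Entropy of the Random Vertex-Cover Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The energy of a vertex cover is an integer, which suggests that the entropy
at a low temperature $T$ differs from the ground-state entropy by an amount
exponentially small in $1/T$. For Erd\H{o}s-R\'enyi graphs in the limit of
large size, this is proved here to be true at every mean connectivity $c<e$
and false at every $c>e$. In the second range, at all sufficiently low $T$,
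the graph-averaged entropy density exceeds its ground-state value by at least
$aT$ and the energy density by at least $aT^2$, with $a=a(c)>0$. The proof
partially anneals the positions of dangling paths, which reweight the states
by entropy alone. It makes no assumption about the pattern of
replica-symmetry breaking.
\end{abstract}

\maketitle

%
% Introduction
%

The ground states of a combinatorial optimization problem can be counted
directly, or their number can be estimated by computing the entropy at a
temperature $T$ and then cooling. When the energy is an integer the second
route looks very efficient. Every excitation costs at least one unit, so one
expects an error of order $e^{-1/T}$, about $10^{-11}$ at $T=0.04$. Zhou and
Zhou \cite{Zhou-Zhou} tried both routes on the vertex-cover problem for random
graphs of mean connectivity $c$, using the cavity method. For $c>e$ their
entropy at $T=0.04$ remained visibly separated from their ground-state
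entropy, although the two energies could hardly be told apart. Their
population dynamics became unreliable at lower temperatures. This raises the
question of whether the separation belongs to the approximation or to the
model: how fast does the exact entropy approach its ground-state value?

The replica-symmetric (RS) theory of this problem is expected to fail at $c=e$
\cite{Weigt-Hartmann,Zhang-Zeng-Zhou}, where leaf removal starts to leave an
extensive core \cite{Karp-Sipser,Bauer-Golinelli}. Rigorous work has
established that the free-energy and ground-state energy densities exist
\cite{BGT} and obey replica bounds \cite{Franz-Leone,PT}. It has also given the
ground-state energy on random regular graphs of large degree \cite{DSS,Regular},
and recently the M\'ezard-Parisi variational formula for broad classes of
diluted models \cite{OpenAI,Panchenko}. To our knowledge the size of the
thermal correction to the entropy has not been obtained from these results. On
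the physical side, Krzakala, Martin and Sasaki
\cite{Krzakala-Martin,Sasaki-Martin} studied random-energy models in which each
state is also assigned a random entropy. There the entropy fluctuations produce
an entropy linear in $T$ and wash out the discreteness of the energy. Related
effects have been reported for $\pm J$ spin glasses \cite{Jorg}.

In this paper we prove that the random vertex-cover problem has an excess
entropy at least linear in $T$ for every $c>e$, and an exponentially small one
for every $c<e$. The physical mechanism is that of
Refs.~\cite{Krzakala-Martin,Sasaki-Martin}. Here, however, the entropy
fluctuations must be found in the graph itself, and we have no description of
the states. We show that the failure of the RS bound on the ground-state
\emph{energy} is enough to force them.

%
% Model and results
%

Let $G$ have $N$ vertices, each pair being joined independently with
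probability $c/N$, and let $\partial u$ be the set of neighbors of $u$. A
vertex cover is a set of vertices meeting every edge, and its energy is its
size. Write $E^0$ for the minimum energy and $S^0$ for the logarithm of the
number of minimum covers. Write $E(T)$ and $S(T)$ for the mean energy and the
entropy of the Gibbs measure on covers at $T=1/\beta$. We study the graph
averages
\begin{equation}
 \Delta s_N(T)=\frac{\E[S(T)-S^0]}{N}\ ,\qquad
 \Delta u_N(T)=\frac{\E[E(T)-E^0]}{N}\ .
\end{equation}
Our result is the following.

\medskip\noindent
\textbf{Theorem.} \emph{For each $c>0$ with $c\neq e$ there are constants
$a,T_0>0$, depending only on $c$, such that for all $0<T\le T_0$:}
\begin{enumerate}
\item[(1)] \emph{If $c<e$, then $\limsup_{N}\Delta s_N(T)\le e^{-a/T}$ and
$\limsup_{N}\Delta u_N(T)\le e^{-a/T}$.}
\item[(2)] \emph{If $c>e$, then $\liminf_{N}\Delta s_N(T)\ge aT$ and
$\liminf_{N}\Delta u_N(T)\ge aT^2$.}
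\end{enumerate}

The complement of a cover is an independent set $I$, and the largest size of
such a set is $\alpha(G)=N-E^0$. Put
\begin{equation}
 W_\beta(G)=\sum_{I}e^{-\beta(\alpha(G)-|I|)}\ ,\qquad W_\infty=e^{S^0}\ .
\end{equation}
The limits $\alpha_c=\lim\E\alpha(G)/N$ and $w(\beta)=\lim\E\log W_\beta/N$
exist for $0\le\beta<\infty$, by Theorems 1 and 2 of Ref.~\cite{BGT}. (The
number of edges is fixed there. This makes no difference, since one edge has a
bounded effect on both quantities.) We shall prove that, with positive
constants $K,\vartheta,a'$ and an integer $M\ge1$ depending on $c$,
\begin{align}
 \limsup_{N}\frac1N\,\E\log\frac{W_\beta}{W_\infty}&\le Ke^{-\vartheta\beta}
 &&(c<e,\ \beta>0)\ ,\label{eq:below}\\
 w(\beta)-w(2^M\beta)&\ge a'/\beta
 &&(c>e,\ \beta\text{ large})\ .\label{eq:above}
\end{align}
These imply the theorem. Indeed, $\log W_\beta$ is convex and nonincreasing in
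$\beta$, with derivative $-(E(T)-E^0)$, and $S(T)=\log W_\beta+\beta(E(T)-E^0)$.
Thus $E(T)-E^0\le\log(W_{\beta-1}/W_\infty)$, which gives part (1). Both
$S(T)-S^0$ and $2^M\beta(E(T)-E^0)$ are at least $\log(W_\beta/W_{2^M\beta})$,
which gives part (2).

%
% Below the threshold
%

We begin with $c<e$, where every cover can be made minimum by local repairs.
Run leaf removal \cite{Karp-Sipser} in rounds, starting from $G_0=G$. To obtain
$G_k$ from $G_{k-1}$, delete all isolated vertices, and delete every vertex $b$
adjacent to a leaf together with one such leaf $b^*$. An isolated edge gives a
single pair $\{b,b^*\}$. On the directed edges of $G$ define times
$\ell_{u|v},r_{u|v}\in\{1,2,\ldots,\infty\}$ by the following recursion on
$k\ge1$:
\begin{align*}
 \ell_{u|v}\le k&\iff r_{z|u}\le k-1\ \text{ for all }z\in\partial u\setminus v\ ,\\
 r_{u|v}\le k&\iff \ell_{z|u}\le k\ \text{ for some }z\in\partial u\setminus v\ .
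\end{align*}
The two times are never both finite. Otherwise a neighbor $z$ with
$\ell_{z|u}=r_{u|v}$ would give two finite times with a smaller sum. We claim:
\begin{enumerate}
\item[(i)$_k$] If $uv$ is an edge of $G_{k-1}$, then $u$ is a leaf of
$G_{k-1}$ exactly when $\ell_{u|v}\le k$.
\item[(ii)$_k$] If $u\in G_k$ and $z\in\partial u$, then $z\notin G_k$ exactly
when $r_{z|u}\le k$.
\end{enumerate}
Statement (ii)$_0$ is trivial, and (ii)$_{k-1}$ gives (i)$_k$. It also gives
(ii)$_k$ when $z\notin G_{k-1}$. If $z\in G_{k-1}$ and $u$ survives round $k$,
then $z$ is deleted in that round exactly when it is adjacent to a leaf
$z'\ne u$. Neighbors $z'$ deleted earlier have finite $r_{z'|z}$ and hence
infinite $\ell_{z'|z}$. So (i)$_k$ completes the induction. For a pair deleted
in round $k$ we obtain $\ell_{b^*|b}\le k\le r_{b|b^*}$, and therefore
\begin{equation}
 \ell_{b^*|b}=r_{b|x}\le k\qquad\text{for all }x\in\partial b\setminus b^*\ .
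 \label{eq:minimizer}
\end{equation}

The local limit of $G$ is the Galton-Watson tree with Poisson($c$) offspring.
There each vertex has times $\ell,r$ computed from its children. With
$x_k=\Prob(\ell\le k)$ we have $\Prob(r>k)=e^{-cx_k}$ and
$x_k=\exp(-ce^{-cx_{k-1}})$. This map has Lipschitz constant at most $c/e<1$.
Hence $\lambda_k=c\,\Prob(\ell=k)$ and $\mu_k=c\,\Prob(r=k)$ are $O((c/e)^k)$,
and $x_k$ tends to the solution of $x=e^{-cx}$. In particular
$\Prob(\ell>k,r>k)=e^{-cx_k}-x_k\to0$. Every vertex of $G_{k+1}$ lies on an edge
of $G_k$, and by (i) and (ii) the times on such an edge exceed $k$. The number
of vertices of $G_k$ thus satisfies
\begin{equation}
 \lim_{k\to\infty}\limsup_N\E|G_k|/N=0\ .\label{eq:core}
\end{equation}

The size of a repair will be bounded by the following count $\cN$ on the tree.
Count the root. Whenever a counted vertex has a child $b$ with $r_b<\infty$,
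count also all children $z$ of $b$ with $\ell_z=r_b$. We show that $\cN$ has an
exponential moment. For $\epsilon>0$ let
$g_j=\E[e^{\epsilon\cN}\mid\ell=j]$, so that $g_1=e^\epsilon$. Let $h_j$ be the
expectation, given $r=j$, of the product of $e^{\epsilon\cN}$ over the subtrees
of the children with $\ell=j$. A Poisson variable conditioned to be positive is
stochastically at most one plus the unconditioned variable. Hence
\begin{equation}
 g_j\le h_j\le g_je^{\lambda_j(g_j-1)}\ ,\qquad
 g_{j+1}\le h_j\exp\Bigl(\epsilon+\sum_{i\le j}\mu_i(h_i-1)\Bigr)\ .
 \label{eq:gh}
\end{equation}
In particular each $h_j$ tends to $1$ as $\epsilon\to0$. Fix $\gamma>0$ with
$ce^\gamma<e$, and $j_0\ge1$ with
$\sum_{i>j_0}(\lambda_i+\mu_i)e^{\gamma i}\le\gamma/2$. Take $\epsilon\le1$ so
small that $h_i\le e^{\gamma i}$ for $i\le j_0$ and
$\epsilon+\sum_{i\le j_0}\mu_i(h_i-1)\le\gamma/2$. Induction in
Eq.~(\ref{eq:gh}) gives $g_j,h_j\le e^{\gamma j}$ for all $j$. Consequently
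\begin{equation}
 \E e^{\epsilon\cN}=\exp\Bigl(\epsilon+\sum_i\mu_i(h_i-1)\Bigr)\le e^\gamma\ .
 \label{eq:moment}
\end{equation}

Now stop after $k$ rounds. Let $F$ be the set of remaining vertices, $B$ the set
of the vertices $b$, and $A$ the set of all other deleted vertices. Every
neighbor of $A$ lies in $B$. The deleted vertices form $|A|$ blocks, each a
pair $\{b,b^*\}$ or a single vertex. So if $I_F$ is a fixed maximum independent
set of $G_k$, then $\alpha(G)=|A|+|I_F|$. For $x\in A\cup F$ let $R(x)$ be the
smallest set that contains $x$, and contains $b^*$ whenever it contains a
neighbor of $b\in B$.

Given an independent set $I$, let $\cD\subseteq A$ consist of the vertices
whose block misses $I$. Then $|\cD|\le\alpha(G)-|I|$. Put
$R=\bigcup_{x\in\cD\cup F}R(x)$, $R^+=R\cup\{b:b^*\in R\}$, and
\[
 I'=(I\setminus R^+)\cup(R\cap A)\cup I_F\ .
\]
This set is independent, because all neighbors of $R$ lie in $R^+$. It meets
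every block and contains $I_F$, so it is maximum. We can recover $I$ from $I'$,
$\cD$ and $I\cap R^+$, and $|R^+|\le2|R|$. Summing over $\cD$ gives
\begin{equation}
 \frac{W_\beta}{W_\infty}\le\prod_{x\in F}4^{|R(x)|}
 \prod_{x\in A}\bigl(1+e^{-\beta}4^{|R(x)|}\bigr)\ .\label{eq:repair}
\end{equation}
Each step in the construction of $R(x)$ moves to an earlier round, so $R(x)$
lies within distance $2k$ of $x$. The size of that ball has moments bounded in
$N$. When the ball of radius $4k+2$ is a tree, Eq.~(\ref{eq:minimizer}) bounds
$|R(x)|$ by the count $\cN$ restricted to times at most $k$, which this larger
ball determines. We may therefore take logarithms in Eq.~(\ref{eq:repair}) and
pass to the local limit. The contribution of $F$ vanishes as $k\to\infty$, by
Eqs.~(\ref{eq:core}) and (\ref{eq:moment}) and the Cauchy-Schwarz inequality.
The contribution of $A$ is at most $\E\log(1+e^{-\beta}4^{\cN})$. Using
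$\log(1+z)\le z^\vartheta/\vartheta$ with $\vartheta=\epsilon/\log4$, we obtain
Eq.~(\ref{eq:below}).

%
% Above the threshold: the replica-symmetric energy
%

From here on $c>e$. The proof of Eq.~(\ref{eq:above}) has four steps. First we
show that no RS bound gives the exact ground-state energy, even with non-integer
fields. Second we anneal a small part of the graph, and bound the growth of the
resulting gain by the correlations among the annealed variables. Third we show
that weak correlations would make an RS bound nearly exact. Fourth we compare
different temperatures.

For the first step let $X,X',X_1,X_2,\ldots$ be independent with a common law
$\nu$ on $[0,\infty)$, and let $d$ be an independent Poisson($c$) variable. Put
\begin{equation}
 \Sigma=X_1+\cdots+X_d\ ,\qquad Y=(1-\Sigma)_+\ ,\qquad
 \cB(\nu)=\E Y+\frac c2\,\E\min(X,X')\ .
\end{equation}
Truncating $X$ at $1$ does not increase $\cB$. By compactness, its minimum
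$\aRS$ is attained at a law $\nu$ on $[0,1]$, which we fix. Our claim, a
rigorous form of the instability discussed in
Refs.~\cite{Weigt-Hartmann,Zhang-Zeng-Zhou}, is
\begin{equation}
 \alpha_c<\aRS\ .\label{eq:gap}
\end{equation}

The derivative of $\cB$ in the direction $\nu'-\nu$ is
$c\int\chi\,\mathrm{d}(\nu'-\nu)$, where $\chi(x)=\E(Y-x)_++\E\min(x,X)$. So
$\chi$ takes its minimum over $[0,1]$ at every point of the support of $\nu$.
Since $\chi'(x)=\Prob(X>x)-\Prob(Y>x)$ almost everywhere, $\chi$ is convex on
each gap of the support, nondecreasing to the left of the support, and
nonincreasing to its right. It is therefore constant, which means that $Y$ has
law $\nu$.

Put $q=\Prob(X>0)$, so that $\Prob(X=1)=\Prob(\Sigma=0)=e^{-cq}$. The
size-biasing identity for Poisson sums, $\E[\Sigma;\Sigma<1]=c\,\E[X;X+\Sigma<1]$,
becomes
\begin{equation}
 q-\E X=c\,\E[X;X<X']\le\frac c2\bigl(\E\min(X,X')-e^{-2cq}\bigr)\ .
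 \label{eq:sizebias}
\end{equation}
Consider the operator $(\mathsf{K}\psi)(x)=c\,\E[\psi(X-x);X>x]$ on $L^2(0,1)$.
It is bounded and symmetric, and it preserves positivity. The number
$n_1=\|\mathsf{K}1\|$ satisfies $n_1^2=c^2\E\min(X,X')$ and $n_1\ge c\,\E X$.
Multiplying Eq.~(\ref{eq:sizebias}) by $c$ and minimizing over $q$, we get
\[
 n_1+\tfrac12n_1^2\ge cq+\tfrac12c^2e^{-2cq}\ge\log c+\tfrac12>\tfrac32\ .
\]
Hence $n_1>1$, and some probability density $\psi$ satisfies
$\langle\psi,\mathsf{K}\psi\rangle>\|\psi\|^2$.

We use $\psi$ to construct a random interval $J$ with endpoints in the support
of $\nu$ such that
\begin{equation}
 c\,\E|J\cap(Y-J')|^2>\E|J\cap J'|^2\ .\label{eq:intervals}
\end{equation}
Here $J'$ is a copy of $J$, the variables $J,J',Y$ are independent, and
$|\cdot|$ denotes length. The support contains $1$ and is closed under
$(x,x')\mapsto(1-x-x')_+$. It thus contains $0$ and is closed under $1-x$,
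$(x-x')_+$ and $\min(1,x+x')$. So it is either a grid
$\{0,\eta,2\eta,\ldots,1\}$ or all of $[0,1]$. In the first case $\mathsf{K}$
preserves the functions constant on the cells of the grid, and we may take
$\psi$ among them. Let $J$ be a cell, chosen with probability $\eta\psi$. The
two sides of Eq.~(\ref{eq:intervals}) are then
$\eta^3\langle\psi,\mathsf{K}\psi\rangle$ and $\eta^3\|\psi\|^2$. In the second
case take $\psi$ continuous with compact support in $(0,1)$, and let $J$ have
length $\eta$ and a midpoint of density $\psi$. As $\eta\to0$ the two sides are
asymptotic to $2/3$ of the same expressions. In either case we finally resample
each endpoint from $\nu$ conditioned on a small neighborhood of it. The strict
inequality persists, and the laws of the endpoints now have bounded densities
with respect to $\nu$.

We apply the one-step replica bound in the form of Theorem 3 of Ref.~\cite{PT}.
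Draw independent random probability measures, called surveys, from a law
$\varpi$. Let $\E'$ average over independent $X_i$ drawn from these surveys. On
a graph with Poisson($cN/2$) uniformly placed edges, give every vertex set $I$
the weight $e^{\beta|I|}$ times $e^{-\beta}$ for each edge inside $I$. For
$0<m<1$ the theorem bounds the mean log-partition function per vertex by
\[
 \frac1m\E\log\E'\Bigl(1+e^\beta\prod_{i\le d}(1-bp_i)\Bigr)^m
 -\frac{c}{2m}\E\log\E'(1-bp_1p_2)^m\ ,
\]
where $b=1-e^{-\beta}$ and $p_i=1/(1+e^{-\beta X_i})$. Take surveys on $[0,1]$
and $m=y/\beta$, divide by $\beta$, and let $N\to\infty$ and then
$\beta\to\infty$. For every $y>0$ this gives
\begin{equation}
 \alpha_c\le\frac1y\E\log\E'e^{y(1-\Sigma)_+}
 -\frac{c}{2y}\E\log\E'e^{-y\min(X_1,X_2)}\ .\label{eq:1rsb}
\end{equation}

Let $\varpi_0$ be the law of a point mass at $X\sim\nu$. Let $\varpi_1$ be the
law of a point mass at a uniformly chosen endpoint of $J$, and $\varpi_2$ the
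law of the uniform measure on the two endpoints. For small $\epsilon>0$,
$\varpi=\varpi_0+\epsilon(\varpi_2-\varpi_1)$ is a probability law, under which
each $X_i$ still has law $\nu$. As $y\to0$ the right side of
Eq.~(\ref{eq:1rsb}) is $\aRS+y\,\mathcal{V}(\epsilon)/2+O(y^2)$, where
\[
 \mathcal{V}(\epsilon)=\E\,\Var'(1-\Sigma)_+-\frac c2\,\E\,\Var'\min(X_1,X_2)\ .
\]
Expand this in $\epsilon$. In the first term, order $j$ is obtained by adding
$j$ surveys integrated against $\varpi_2-\varpi_1$, with the factor
$(c\epsilon)^j/j!$. Order zero vanishes. Order one cancels between the two terms,
because $(Y-x)_+=Y-\min(x,Y)$ and $Y$ has law $\nu$. For order two, let
$X_1,X_2$ be uniform on the endpoints of $J,J'$. Any function $f(X_1,X_2)$ obeys
\[
 \Var f-\E\,\Var(f|X_1)-\E\,\Var(f|X_2)=-(\Box f)^2/16\ ,
\]
where $\Box f$ is the mixed second difference over the corners of $J\times J'$.
It equals $|J\cap(Y-J')|$ for $f=(Y-X_1-X_2)_+$, and $|J\cap J'|$ for
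$f=\min(X_1,X_2)$. Thus
\[
 \mathcal{V}(\epsilon)=-\frac{c\epsilon^2}{32}
 \bigl(c\,\E|J\cap(Y-J')|^2-\E|J\cap J'|^2\bigr)+O(\epsilon^3)\ .
\]
By Eq.~(\ref{eq:intervals}) this is negative for small $\epsilon$. Taking $y$
small proves Eq.~(\ref{eq:gap}).

%
% Partial annealing
%

The second step locates entropy fluctuations in $G$. Mark each vertex
independently with probability $\tau\in(0,1/2)$, and let $V$ be the set of
unmarked vertices. A \emph{whisker} at $v\in V$ is a path $v,v',v''$ in which
$v'$ and $v''$ are marked and have degrees $2$ and $1$. Distinct whiskers share
no marked vertex. Let $H$ be $G$ with the marked vertices of all whiskers
deleted. For $\omega\in\{0,1,\ldots\}^V$ let $H+\omega$ be $H$ with $\omega_v$
whiskers attached at each $v$. Each whisker raises $\alpha$ by exactly one,
wherever it is attached. Summing over the vertices of the whiskers gives
\begin{equation}
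 W_\beta(H+\omega)=e^{-\beta\alpha(H)}Z(\omega)\ ,\qquad
 Z(\omega)=\sum_{I\text{ independent in }H}e^{\beta|I|}
 \prod_{v\in V}\bigl(2+e^{-\beta}-\mathbb{I}(v\in I)\bigr)^{\omega_v}\ .
 \label{eq:Z}
\end{equation}
One more whisker at $v$ therefore multiplies $W_\beta$ by
$1+e^{-\beta}+\pi_v\in[1,3]$, where $\pi_v$ is the Gibbs probability that $v$ is
covered.

Given the marks, $H$ and the list of deleted pairs $(v',v'')$, the points of
attachment are independent and uniform in $V$. Indeed, moving one of them
changes neither these data nor the number of edges. The number of whiskers has
mean $(1-\tau)pN+o(N)$ and variance $O(N)$, where $p=\tau^2c^2e^{-2c}$. So $G$
can be coupled with $H+\omega$, for independent Poisson($p$) variables
$\omega_v$, so that the two differ by $o(N)$ whiskers on average. Hence
$\E\log W_\beta(H+\omega)/N\to w(\beta)$.

For $0\le t\le p$ split $\omega=\zeta+\xi$, where $\zeta$ and $\xi$ have
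independent Poisson entries of means $p-t$ and $t$. Keeping $H$ and $\zeta$
quenched, we anneal $\xi$ with a replica number $0<m\le1/3$, in the spirit of
Ref.~\cite{DFM}:
\begin{equation}
 \Psi_N(\beta,m,t)=\frac1{Nm}\,\E\log\E_\xi W_\beta(H+\zeta+\xi)^m\ .
\end{equation}
This function is nonincreasing in $\beta$. Let $\Q$ be the law of $\xi$
reweighted by $Z(\zeta+\xi)^m$, and put
\begin{equation}
 \rho_v=\Q\bigl[(1+e^{-\beta}+\pi_v)^m\bigr]\in[1,3^m]\ .\label{eq:rho}
\end{equation}
The Poisson identity $\E[\xi_vf(\xi_v)]=t\,\E f(\xi_v+1)$ shows that
$\Q[\xi_v]=t\rho_v$. Let $\Pi_\rho$ be the product of Poisson laws with means
$t\rho_v$, so that $\Pi_1$ is the original law of $\xi$. Writing $\KL$ for
relative entropy, differentiation gives
\begin{equation}
 \partial_t\Psi_N=\frac1{Nm}\,\E\sum_{v\in V}(\rho_v-1-\log\rho_v)\ ,\qquad
 m\,\partial_m\Psi_N=\frac1{Nm}\,\E\,\KL(\Q\|\Pi_1)\ .\label{eq:derivatives}
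\end{equation}
All the sums involved converge, since each whisker contributes a factor in
$[1,3]$. As $0\le\rho_v-1-\log\rho_v\le m^2$, integration in $t$ yields
\begin{equation}
 w(\beta)-o(1)\le\Psi_N(\beta,m,t)\le w(\beta)+mt+o(1)\ .\label{eq:sandwich}
\end{equation}
Here and below $o(1)$ refers to $N\to\infty$ with all other parameters fixed.

The logarithm of the ratio of two Poisson laws is linear in $\xi$. So for any
law $\Q'$ with means $t\rho'_v$, and any positive vector $\rho$,
\begin{equation}
 \KL(\Q'\|\Pi_\rho)=\KL(\Q'\|\Pi_{\rho'})
 +t\sum_v\Bigl(\rho'_v\log\frac{\rho'_v}{\rho_v}-\rho'_v+\rho_v\Bigr)\ .
 \label{eq:split}
\end{equation}
For $t>0$ we measure the correlations among the annealed whiskers by
\[
 D=\KL(\Q\|\Pi_\rho)\ ,\qquad \Gamma_N(\beta,m,t)=\frac{\E D}{Ntm^2}\ ,
\]
with $\rho$ as in Eq.~(\ref{eq:rho}). Apply Eq.~(\ref{eq:split}) to
$\KL(\Q\|\Pi_1)$ in Eq.~(\ref{eq:derivatives}). Since
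$(z+1)\log z\ge2(z-1)$ for $z\ge1$, we find
\begin{equation}
 (m\,\partial_m-t\,\partial_t)\Psi_N
 =\frac{1}{Nm}\,\E\Bigl[D+t\sum_v\bigl((\rho_v+1)\log\rho_v-2(\rho_v-1)\bigr)\Bigr]
 \ge mt\,\Gamma_N\ .\label{eq:flow}
\end{equation}

%
% Correlations of the annealed variables
%

The third step is the main estimate. \emph{There are $\tau$, $y_0\ge1$ and
$\kappa>0$, depending only on $c$, such that}
\begin{equation}
 \liminf_{n\to\infty}\frac1n\sum_{N\le n}\Gamma_N(\beta,m,t)\ge\kappa
 \qquad\text{whenever }\ 0<m\le\tfrac13,\quad 0<t\le p,\quad
 y_0\le m\beta\le2y_0\ .\label{eq:key}
\end{equation}
Finitely many small $N$ are omitted from such sums. It is essential that
$\kappa$ does not depend on $t$. In the proof $y=m\beta$, and $K$ denotes
constants depending only on $c$.

For a vertex set $U$ let $Z^U$ be the sum in Eq.~(\ref{eq:Z}) restricted to the
sets $I$ that avoid $U\cap V$. Thus the unmarked vertices of $U$ are pinned to
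the cover. Define $\Q^U$, $\pi^U_v$ and $\rho^U_v$ from $Z^U$ as before, and put
\begin{equation}
 \Phi^U=\frac1y\log\E_\xi Z^U(\zeta+\xi)^m\ ,\qquad
 X^U(\Lambda)=\Phi^U-\Phi^{U\cup\Lambda}\ ,\qquad X^U_v=X^U(\{v\})\ .
\end{equation}
Removing a vertex from $I$ divides its weight by at most $e^\beta$, and
$\beta\ge3$. Hence
\begin{equation}
 e^{-2\beta}Z^U\le Z^{U\cup\{v\}}\le Z^U\ ,\qquad
 0\le X^U(\Lambda)\le2|\Lambda|\ .\label{eq:lipschitz}
\end{equation}
For the same reason, deleting an edge or a marked vertex of $H$ changes $\Phi^U$
by at most $2$. Adding an edge to $G$ creates or destroys at most four
whiskers, so it changes $\Phi^U$ by at most an absolute constant. An edge inside
$V$ affects no whisker.

Fix $L\ge1$, and let $U$ contain each vertex with probability $L/N$,
independently of everything else. Put $\phi_N=\E\Phi^U$. From
$Z^U(\omega)\le2^Ne^{\beta\alpha(G)}3^{\sum_v\omega_v}$ we get
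\begin{equation}
 \limsup_N\phi_N/N\le\alpha_c+K/y\ .\label{eq:phi}
\end{equation}
We bound $\phi_{N+1}-\phi_N$ from below by the cavity scheme of Ref.~\cite{ASS}.
Passing from $N$ to $N+1$ lowers the pinning probability, which has an effect
$O(L/N)$. It also lowers the edge probability to $c/(N+1)$, and it adds a
vertex. Along the way the law of the system on the old vertices changes by $o(1)$
in total variation, so all increments may be evaluated in the $N$-vertex system.

Lowering the edge probability contributes
$\frac c2\E[\Phi^U(G)-\Phi^U(G+uv)]+o(1)$, with $u,v$ uniform vertices. For
distinct $u,v\in V$ we have
\begin{equation}
 \max\bigl(Z^{U\cup\{u\}},Z^{U\cup\{v\}}\bigr)\le Z^U(G+uv)
 \le Z^{U\cup\{u\}}+Z^{U\cup\{v\}}\ .\label{eq:edge}
\end{equation}
As $m\le1$, the upper bound gives
$\Phi^U(G)-\Phi^U(G+uv)\ge\min(X^U_u,X^U_v)-y^{-1}\log2$. Next suppose that the
new vertex is unmarked and unpinned, with neighbors $\Lambda\subseteq V$. The new
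partition function is at least $\max(Z^U,e^\beta Z^{U\cup\Lambda})$, so $\Phi^U$
increases by at least $(1-X^U(\Lambda))_+$. For a new vertex of degree $d$ the
other cases have probability at most $(d+1)\tau+o(1)$, and in them the increase
is at least $-Kd$. Altogether, with independent uniform vertices
$u,v,v_1,v_2,\ldots$ and $d$ of law Poisson($c$),
\begin{equation}
 \phi_{N+1}-\phi_N\ge\E\bigl(1-X^U(\{v_1,\ldots,v_d\})\bigr)_+
 +\frac c2\,\E\min(X^U_u,X^U_v)-K(\tau+y^{-1})-o(1)\ .\label{eq:cavity}
\end{equation}

Let a bar denote the average over $U$ alone. The averaged costs are nearly
additive. To see this, regard $f=X^U(\Lambda)$ as a function of $U$. Then
\[
 \bar X(\Lambda\cup\{v\})-\bar X(\Lambda)-\bar X_v
 =\overline{f(U\cup\{v\})}-\overline{f(U)}
 =\frac NL\,\mathrm{Cov}_U\bigl(f,\mathbb{I}(v\in U)\bigr)\ .
\]
The indicators are independent and $\Var_Uf\le|\Lambda|^2$. By Bessel's
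inequality, the mean square of this expression over $v$ is at most
$|\Lambda|^2/L$. Using Jensen's inequality and then adding the $v_i$ one at a
time, we obtain
\begin{equation}
 \E\bigl(1-X^U(\{v_1,\ldots,v_d\})\bigr)_+
 \ge\E\Bigl(1-\sum_{i\le d}\bar X_{v_i}\Bigr)_+-KL^{-1/2}\ .\label{eq:vertex}
\end{equation}

For the minimum in Eq.~(\ref{eq:cavity}), Jensen's inequality goes the wrong
way. But it loses something only if pinning can reverse the sign of
$\delta=X^U_u-X^U_v$. Indeed, let $\sigma=\pm1$ be any sign that does not depend
on $U$. From $\min(x,x')=(x+x'-|x-x'|)/2$, $|\bar\delta|\ge\sigma\bar\delta$ and
$|\delta|\le2$ we get
\begin{equation}
 \E\min(\bar X_u,\bar X_v)-\E\min(X^U_u,X^U_v)\le\E(-\sigma\delta)_+
 \le\frac3y+2\,\Prob(\sigma\delta\le-3/y)\ .\label{eq:sign}
\end{equation}
Such a reversal is visible in the whiskers. Let $u,v\in V$ be distinct, and use
a tilde for quantities computed in $G+uv$. If $\delta\ge3/y$, the lower bound in
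Eq.~(\ref{eq:edge}) gives
\[
 \tilde\Q^U[\tilde\pi^U_u]\le\tilde\Q^U[(\tilde\pi^U_u)^m]
 =\frac{\E_\xi(Z^{U\cup\{u\}})^m}{\E_\xi(\tilde Z^U)^m}
 \le e^{-y\delta}<\frac1{20}\ .
\]
The edge $uv$ must be covered, so $\tilde\Q^U[\tilde\pi^U_v]>19/20$. The
function $z\mapsto(1+e^{-\beta}+z)^m$ has slope between $m/3$ and $m$ on
$[0,1]$. Hence $\tilde\rho^U_v-\tilde\rho^U_u\ge m(19/60-1/20)>m/4$. The same
holds with $u$ and $v$ exchanged if $\delta\le-3/y$.

Choose $\sigma$ to be the sign of the unpinned difference
$\tilde\rho_v-\tilde\rho_u$. Take $\sigma=1$ if this is zero or if $u,v$ are not
distinct vertices of $V$. For distinct $u,v\in V$, the event
$\sigma\delta\le-3/y$ then forces
$|\tilde\rho^U_u-\tilde\rho_u|+|\tilde\rho^U_v-\tilde\rho_v|\ge m/4$. To remove
the tildes, note that $G+uv$ has the law of $G$ conditioned to contain $uv$. So
every bounded function $f$ obeys
\[
 \frac1{N^2}\sum_{u\ne v}\E f(G+uv,u)=\frac1{cN}\,\E\sum_u|\partial u|\,f(G,u)\ .
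\]
The Markov and Cauchy-Schwarz inequalities now give
\begin{equation}
 \Prob(\sigma\delta\le-3/y)\le2\tau
 +K\Bigl(\frac1{Nm^2}\,\E\sum_{u\in V}(\rho^U_u-\rho_u)^2\Bigr)^{1/2}+o(1)\ .
 \label{eq:reversal}
\end{equation}

The last sum is controlled by $D$. By Eq.~(\ref{eq:lipschitz}), the density of
$\Q^U$ with respect to $\Q$ is at most $e^{2y|U|}$. The positive part of
$\log(\mathrm{d}\Q/\mathrm{d}\Pi_\rho)$ has $\Q$-mean at most $D+1$, because
$z\log z\ge-1$. Using Eq.~(\ref{eq:split}) and $\rho_u,\rho^U_u\le3$ for the
lower bound, we find
\[
 \frac t6\sum_{u\in V}(\rho^U_u-\rho_u)^2\le\KL(\Q^U\|\Pi_\rho)
 \le2y|U|+e^{2y|U|}(D+1)\le e^{2y|U|}(D+2)\ .
\]
Now $U$ is independent of $D$, and $\E e^{2y|U|}\le\exp(Le^{2y})$. Therefore
\begin{equation}
 \frac1{Nm^2}\,\E\sum_{u\in V}(\rho^U_u-\rho_u)^2
 \le6\exp(Le^{4y_0})\,\Gamma_N+o(1)\ .\label{eq:stable}
\end{equation}

Insert Eqs.~(\ref{eq:vertex})--(\ref{eq:stable}) into Eq.~(\ref{eq:cavity}).
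Given $G$, the marks and $\zeta$, the main terms form exactly the functional
$\cB$ of the empirical law of the numbers $\bar X_v$. They are thus at least
$\aRS$, and
\begin{equation}
 \phi_{N+1}-\phi_N\ge\aRS-K(\tau+y_0^{-1}+L^{-1/2})-K'\sqrt{\Gamma_N}-o(1)\ ,
\end{equation}
where $K'$ depends only on $c$, $L$ and $y_0$. Averaging over $N\le n$ and using
Eq.~(\ref{eq:phi}), we get
\[
 K'\liminf_{n}\frac1n\sum_{N\le n}\sqrt{\Gamma_N}
 \ge\aRS-\alpha_c-K(\tau+y_0^{-1}+L^{-1/2})\ .
\]
By Eq.~(\ref{eq:gap}) we can fix $\tau$, $y_0$ and $L$, in terms of $c$ only, so
that the right side is at least $(\aRS-\alpha_c)/2>0$. The Cauchy-Schwarz
inequality then proves Eq.~(\ref{eq:key}) with
$\kappa=(\aRS-\alpha_c)^2/(2K')^2$.

%
% Comparison of temperatures
%

For the fourth step choose an integer $M$ with $M\kappa\log2\ge2$, and let
$\beta\ge6y_0$. For $0\le j\le M$ put
\[
 \beta_j=2^j\beta\ ,\qquad m_j=2y_0/\beta_j\ ,\qquad\theta=p\,m_M\ ,\qquad
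 \Psi_{N,j}=\Psi_N(\beta_j,m_j,\theta/m_j)\ .
\]
To pass from $j$ to $j+1$, first halve $m$ along the curve $mt=\theta$ at fixed
$\beta_j$, and then double $\beta_j$. The first move is governed by
Eq.~(\ref{eq:flow}), and the second can only lower $\Psi_N$. Thus
\[
 \Psi_{N,j}-\Psi_{N,j+1}\ge\theta\int_{m_{j+1}}^{m_j}
 \Gamma_N(\beta_j,m,\theta/m)\,\frac{\mathrm{d}m}{m}\ .
\]
Every point of the integral satisfies the conditions of Eq.~(\ref{eq:key}). Sum
over $j<M$, average over $N\le n$, and let $n\to\infty$. Applying
Eq.~(\ref{eq:sandwich}) on the left and Fatou's lemma on the right, we arrive at
\[
 w(\beta)+\theta-w(2^M\beta)\ge M\kappa\theta\log2\ge2\theta\ .
\]
Since $\theta=2^{1-M}py_0/\beta$, this is Eq.~(\ref{eq:above}). The proof of the
theorem is complete.

%
% Conclusion
%

To summarize, the low-temperature thermodynamics of the random vertex-cover
problem changes character at $c=e$. Below this point the excess entropy is
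exponentially small in $1/T$. Its form cannot be improved, since the isolated
vertices alone contribute at least $e^{-c}\log(1+e^{-1/T})$. Above this point
the excess entropy is at least $aT$. So is the specific heat averaged over
$(0,T)$, although every finite graph has an energy gap. A separation of the kind
seen in Ref.~\cite{Zhou-Zhou} is therefore present in the exact model. It is not
caused by the order of the limits $N\to\infty$ and $T\to0$, because
Eq.~(\ref{eq:above}) compares two positive temperatures. Our constant $a$ is far
too small for a quantitative comparison with the numerical data. We have not
treated the point $c=e$, and for $c>e$ we prove only lower bounds. Whether the
orders $T$ and $T^2$ are exact there, as in the model of
Ref.~\cite{Krzakala-Martin}, is not settled here.

\begin{thebibliography}{99}

\bibitem{Zhou-Zhou}
J. Zhou and H. Zhou, \emph{Ground-state entropy of the random vertex-cover
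problem}, arXiv:0810.0584 (2008).

\bibitem{Weigt-Hartmann}
M. Weigt and A. K. Hartmann, Phys. Rev. E \textbf{63}, 056127 (2001).

\bibitem{Zhang-Zeng-Zhou}
P. Zhang, Y. Zeng, and H. Zhou, arXiv:0901.2635 (2009).

\bibitem{Karp-Sipser}
R. M. Karp and M. Sipser, in \emph{Proc. 22nd IEEE Symposium on Foundations of
Computer Science} (1981), p. 364.

\bibitem{Bauer-Golinelli}
M. Bauer and O. Golinelli, Eur. Phys. J. B \textbf{24}, 339 (2001).

\bibitem{BGT}
M. Bayati, D. Gamarnik, and P. Tetali, Ann. Probab. \textbf{41}, 4080 (2013).

\bibitem{Franz-Leone}
S. Franz and M. Leone, J. Stat. Phys. \textbf{111}, 535 (2003).

\bibitem{PT}
D. Panchenko and M. Talagrand, Probab. Theory Relat. Fields \textbf{130}, 319
(2004); arXiv:math/0405357.

\bibitem{DSS}
J. Ding, A. Sly, and N. Sun, Acta Math. \textbf{217}, 263 (2016).

\bibitem{Regular}
\emph{The independence ratio of random regular graphs and the limits of factors
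of iid}, arXiv:2612.51040.

\bibitem{OpenAI}
OpenAI, \emph{The M\'ezard-Parisi formula for diluted spin glasses}, preprint,
github.com/openai/math (2026).

\bibitem{Panchenko}
D. Panchenko, arXiv:2610.39545 and arXiv:2611.35973 (2026).

\bibitem{Krzakala-Martin}
F. Krzakala and O. C. Martin, \emph{Chaotic temperature dependence in a model
of spin glasses}, arXiv:cond-mat/0203449 (2002).

\bibitem{Sasaki-Martin}
M. Sasaki and O. C. Martin, \emph{Discreteness and entropic fluctuations in
GREM-like systems}, arXiv:cond-mat/0204413 (2002).

\bibitem{Jorg}
T. J\"org, J. Lukic, E. Marinari, and O. C. Martin, Phys. Rev. Lett.
\textbf{96}, 237205 (2006); T. J\"org and F. Ricci-Tersenghi, arXiv:0707.0480
(2007).

\bibitem{DFM}
V. Dotsenko, S. Franz, and M. M\'ezard, J. Phys. A \textbf{27}, 2351 (1994).

\bibitem{ASS}
M. Aizenman, R. Sims, and S. L. Starr, Phys. Rev. B \textbf{68}, 214403 (2003).

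\end{thebibliography}

\end{document}
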